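\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exam}{Example}

\begin{document}

\begin{frontmatter}

\title{A short proof of the classification of projective generalised probabilistic logic programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Weitk\"amper showed that three classes of families of distributions have the same reducts: those induced by projective generalised probabilistic logic programs, those induced by determinate programs, and the projective families that satisfy the Strong Independence Principle and are not essentially asymmetric.
We give a short, self-contained proof for all arities and arbitrary real probabilities.
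Its main step replaces the annotated disjunctions, random orderings and tie corrections of the original construction by a single rule: toss independent coins in rounds, and follow the first round that shows exactly one head.
\end{abstract}

\begin{highlights}
\item Projective programs are determinate because every free world is possible
\item One lottery both selects a local structure and breaks its symmetry
\item No representation theorem from inductive logic is needed
\end{highlights}

\end{frontmatter}

\section{Introduction}

Under the distribution semantics of Poole \cite{Poole93} and Sato \cite{Sato95}, a random relational structure is obtained by applying a logic program to independent random facts.
Weitk\"amper's generalised distribution semantics \cite{Weitkaemper24} admits any deterministic map in place of the logic program.
It thereby isolates the question of what can be modelled when all randomness comes from finitely many independent predicates.

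This question has a precise answer for \emph{projective} models, in which the probability of a ground query is the same in every domain containing its constants.
Jaeger and Schulte brought projectivity to statistical relational learning \cite{JaegerS18} and described it in terms of exchangeable arrays \cite{JaegerS20}.
For stratified Datalog, zero-one laws show that projective programs are equivalent to determinate ones \cite{Weitkaemper21}.
The main theorem of \cite{Weitkaemper24} treats arbitrary deterministic parts.
It says that a projective generalised program satisfies the Strong Independence Principle of Ronel and Vencovsk\'a \cite{RonelV16} and is not essentially asymmetric, and conversely that any projective family with these two properties is a reduct of a determinate program.

The converse is the harder part, since a program cannot use the names of domain elements to choose between isomorphic outcomes.
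The proof in \cite{Weitkaemper24}, the only one known to us, starts from a representation theorem of \cite{RonelV16}.
It draws outcomes with annotated disjunctions \cite{VennekensVB04} and ranks the orderings of each tuple with further annotated disjunctions.
Tied rankings are sent to a symmetric outcome, whose probability is then corrected.

We use one lottery instead.
The candidates toss coins whose \emph{odds} are proportional to the desired probabilities, and the first round with exactly one head selects the winner.
The winning probabilities then have the right ratios automatically, and a single scale parameter makes their sum right.
The remaining steps follow directly from the definitions.

We retain three ideas from \cite{Weitkaemper24}: projective programs commute with restrictions, making free atoms false yields a symmetric extension, and a symmetric extension can serve as a default in a construction by increasing arity.
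The ingredients of the lottery are classical.
Waiting for a single head is von Neumann's device \cite{vonNeumann51} in the case of two coins, and repeating a random trial until one participant stands out is standard in leader election \cite{ItaiR90}.
Selection in proportion to odds is the case of sample size one in rejective sampling \cite{Hajek64}.
Our contribution is the resulting proof, which does not depend on any of the cited results.

\section{Frameworks}

We recall the setting of \cite{Weitkaemper24}.

\subsection{Preliminaries}

Signatures are finite and relational, with positive arities, and domains are finite.
An \emph{$L$-world} on $D$ assigns a truth value to each ground atom $R(a_1,\dots,a_n)$ with $R\in L$ and $a_1,\dots,a_n\in D$.
The \emph{support} of this atom, and of its negation, is the set $\{a_1,\dots,a_n\}$.
We identify a set of ground literals with its conjunction, and a ground formula with the event that it holds.
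Quantifier-free formulas may use equality, which in \cite{Weitkaemper24} is implicit in clause heads such as $P(x,x)$.

For an injection $\iota:A\to B$ and a world $\omega$ on $B$, let $\omega_\iota$ be the world on $A$ in which $R(\vec a)$ holds exactly when $\omega\models R(\iota\vec a)$.
If $\iota$ is an inclusion, this is the \emph{restriction} $\omega_A$.
For a bijection $e$, we write $e\omega$ for the copy of $\omega$ obtained by renaming each $a$ to $e(a)$, and likewise for sets of literals.
Forgetting the symbols outside $L'\subseteq L$ gives the \emph{reduct} of a world to $L'$.
We put $[n]=\{1,\dots,n\}$.

\subsection{Projectivity}

\begin{defn}
An \emph{$L$-family of distributions} $Q$ consists of a distribution $Q_D$ on the $L$-worlds on $D$ for each finite set $D$.
It is \emph{projective} if, for every injection $\iota:A\to B$, the map $\omega\mapsto\omega_\iota$ carries $Q_B$ to $Q_A$.
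Its \emph{reduct} to $L'\subseteq L$ is the family obtained by drawing a world from $Q_D$ and taking its reduct to $L'$.
\end{defn}

\subsection{The distribution semantics}

\begin{defn}
An $L'$-family $P$ is \emph{free} if there are weights $w(R)\in(0,1)$ for $R\in L'$ such that the ground atoms are independent and each $R(\vec a)$ has probability $w(R)$.
A \emph{choice of expansions} from $L'$ to $L\supseteq L'$ assigns to every $L'$-world $\omega$ an $L$-world $\Pi(\omega)$ whose reduct to $L'$ is $\omega$.

Such a pair $(P,\Pi)$ is a \emph{generalised probabilistic logic program} (generalised PLP).
We identify it with the $L$-family obtained by drawing $\omega$ from $P_D$ and returning $\Pi(\omega)$.
It is \emph{determinate} if each $R\in L\setminus L'$ has a quantifier-free $L'$-formula $\varphi_R$ such that, for all $\omega$ and $\vec a$,
\[
\Pi(\omega)\models R(\vec a)\iff\omega\models\varphi_R(\vec a).
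\]
\end{defn}

We call the atoms and worlds of $L'$ \emph{free}.
Writing each $\varphi_R$ in disjunctive normal form, with one clause per disjunct, presents a determinate $\Pi$ as an acyclic logic program whose clause bodies use only variables of their heads.

\section{Classification of projective generalised probabilistic logic programs}

\subsection{Strong independence property}

We first describe what projectivity means for the deterministic part.
The equivalence of (i) and (ii) below is Proposition~2 of \cite{Weitkaemper24}.

\begin{prop}\label{prop:local}
For a generalised PLP $(P,\Pi)$, the following are equivalent:
\begin{enumerate}
\item[(i)] it is projective;
\item[(ii)] $\Pi(\omega)_\iota=\Pi(\omega_\iota)$ for all injections $\iota:A\to B$ and free worlds $\omega$ on $B$;
\item[(iii)] it is determinate.
\end{enumerate}
\end{prop}

\begin{proof}
(i)$\Rightarrow$(ii).
Every free world $\omega$ has positive probability.
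Hence so does $\Pi(\omega)$, and by projectivity so does $\Pi(\omega)_\iota$.
Thus $\Pi(\omega)_\iota=\Pi(\omega')$ for some free world $\omega'$, and taking reducts gives $\omega'=\omega_\iota$.

(ii)$\Rightarrow$(iii).
Suppose that $\vec a$ in $\omega$ and $\vec b$ in $\omega'$ satisfy the same atomic $L'$-formulas, including equalities.
Then $a_i\mapsto b_i$ is an isomorphism between the restrictions to their entries, so by (ii), $\Pi(\omega)\models R(\vec a)$ if and only if $\Pi(\omega')\models R(\vec b)$.
Hence $R(\vec x)$ is a Boolean function of the finitely many atomic $L'$-formulas in $\vec x$.

(iii)$\Rightarrow$(i).
Embeddings preserve quantifier-free formulas, so (ii) holds.
Since $P$ is projective, (i) follows.
\end{proof}

In particular, in a projective program an atom with support $S$ is decided by the free atoms with support contained in $S$.
We refer to this as \emph{locality}.

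\begin{defn}
The \emph{$g$-trace} of a world is the set of its true literals whose support has at most $g$ elements.
A $g$-trace \emph{on $A$} is the $g$-trace of some world on $A$.
A \emph{boundary} on a nonempty set $S$ is an $(|S|-1)$-trace on $S$, and its \emph{extensions} are the worlds on $S$ that satisfy it.
A ground formula \emph{mentions} a set if that set is contained in the support of one of its atoms.
\end{defn}

So a boundary on $S$ leaves open precisely the atoms with support $S$.

\begin{defn}
Let $r$ be the largest arity in $L$.
A projective $L$-family $Q$ satisfies the \emph{Strong Independence Principle (SIP)} if
\[
Q_D(\varphi\wedge\psi\mid\theta)=Q_D(\varphi\mid\theta)\,Q_D(\psi\mid\theta)
\]
whenever $0\le g<r$, no set of size $g+1$ is mentioned by both of the ground formulas $\varphi$ and $\psi$ over $D$, and $\theta$ is a $g$-trace of positive probability on the set of elements common to $\varphi$ and $\psi$.
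\end{defn}

To use SIP, list the nonempty subsets of $D$ of size at most $r$ as $S_1,\dots,S_N$, in order of non-decreasing size.
A \emph{history before $S_t$} is an assignment of truth values to the $L$-atoms with supports $S_1,\dots,S_{t-1}$.
It includes a boundary on $S_t$.
The next lemma is all that we need of the description of SIP families in \cite{RonelV16}.

\begin{lem}\label{lem:history}
Let $Q$ be projective with SIP.
Let $h$ be a history before $S=S_t$ with $Q_D(h)>0$, and let $\eta$ be its boundary on $S$.
Then for every world $\gamma$ on $S$,
\[
Q_D(\omega_S=\gamma\mid h)=Q_S(\gamma\mid\eta).
\]
\end{lem}

\begin{proof}
Put $g=|S|-1$ and regard $\gamma$ and $h$ as conjunctions of literals.
The only set of size $g+1$ that $\gamma$ mentions is $S$, which $h$ does not mention.
Their common elements are those of $S$ if $g>0$, and there are none if $g=0$.
In both cases $\eta$ is a $g$-trace on the common elements, so SIP makes $\gamma$ and $h$ independent given $\eta$.
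As $h$ implies $\eta$, we obtain $Q_D(\gamma\mid h)=Q_D(\gamma\mid\eta)$, which equals $Q_S(\gamma\mid\eta)$ by projectivity.
\end{proof}

\subsection{Projective generalised probabilistic logic programs}

We now prove the three statements that make up the classification: Theorem~1, Proposition~3 and Theorem~2 of \cite{Weitkaemper24}.

\begin{thm}\label{thm:sip}
If a generalised PLP is projective, then it satisfies SIP.
\end{thm}

\begin{proof}
Let $\varphi$ and $\psi$ mention no common set of size $g+1$.
Let $\theta$ be a $g$-trace of positive probability on any set $A\subseteq D$ containing their common elements.
Write $F$ for the set of free atoms whose support lies in $A$ and has size at most $g$.

The trace $\theta$ prescribes the values of the atoms in $F$.
By locality these values decide every literal of $\theta$, and they make it true because $\theta$ has positive probability.
Conditioning on $\theta$ therefore just fixes the atoms in $F$, and leaves the other free atoms independent.

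Again by locality, each of $\varphi$ and $\psi$ depends only on free atoms whose support it mentions.
A set mentioned by both lies in $A$ and has size at most $g$.
So outside $F$ the two formulas depend on disjoint sets of free atoms, and they are independent given $\theta$.
\end{proof}

\begin{defn}
An extension $\gamma$ of a boundary $\theta$ on $S$ is \emph{symmetric} if every permutation of $S$ that fixes $\theta$ also fixes $\gamma$.
A projective family is \emph{essentially asymmetric} if some boundary of positive probability has no symmetric extension of positive probability.
\end{defn}

\begin{prop}\label{prop:sym}
No projective generalised PLP is essentially asymmetric.
\end{prop}

\begin{proof}
Let $\theta$ be a boundary on $S$ of positive probability, and choose a free world $\omega$ on $S$ with $\Pi(\omega)\models\theta$.
By locality, we may take all free atoms with support $S$ to be false.
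A permutation that fixes $\theta$ fixes its free part, hence fixes $\omega$, and hence fixes $\Pi(\omega)$ by Proposition~\ref{prop:local}(ii).
So $\Pi(\omega)$ is a symmetric extension of $\theta$, and it has positive probability.
\end{proof}

The converse rests on the following \emph{lottery} among finitely many candidates.
In each of $k$ rounds, every candidate $c$ tosses a coin that shows heads with probability $w_c$, all tosses being independent.
The first round with exactly one head is won by the candidate who tossed it, and this candidate \emph{wins} the lottery.
If there is no such round, nobody wins.

\begin{lem}\label{lem:lottery}
Give each candidate a target $q_c>0$, and suppose that $q=\sum_c q_c<1$.
Then there are $k\ge1$ and $\lambda>0$ such that, with
\[
w_c=\frac{\lambda q_c}{1+\lambda q_c},
\]
each candidate $c$ wins with probability exactly $q_c$.
\end{lem}

\begin{proof}
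We may assume that there is at least one candidate.
In a given round, $c$ tosses the only head with probability $sq_c$, where
$s=\lambda\prod_d(1+\lambda q_d)^{-1}$ and the product runs over all candidates.
So $c$ wins with probability
\[
\sum_{j=0}^{k-1}(1-sq)^j\,sq_c=q_c\,f_k(\lambda),
\qquad\text{where } f_k(\lambda)=\frac{1-(1-sq)^k}{q}.
\]
At $\lambda=1$ we have $0<sq\le1$, so $f_k(1)\to1/q>1$ as $k\to\infty$.
Fix $k$ with $f_k(1)>1$.
Since $f_k$ is continuous and $f_k(0)=0$, some $\lambda\in(0,1)$ has $f_k(\lambda)=1$.
\end{proof}

\begin{thm}\label{thm:rep}
If a projective $L$-family $Q$ satisfies SIP and is not essentially asymmetric, then $Q$ is the reduct of a determinate generalised PLP.
\end{thm}

\begin{proof}
\emph{The free part.}
For each $1\le n\le r$, choose one representative $\theta$ from every isomorphism class of boundaries on $[n]$ of positive probability.
For each such $\theta$, list its extensions of positive probability as $\gamma_0,\dots,\gamma_l$, with $\gamma_0$ symmetric.
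Put $p_i=Q_{[n]}(\gamma_i\mid\theta)$, and let $m$ be the number of permutations of $[n]$ that fix $\theta$.

Take $m$ candidates with target $p_i/m$ for each $i\in[l]$.
The targets sum to $1-p_0<1$, so Lemma~\ref{lem:lottery} provides a number of rounds $k$ and a weight $w_i\in(0,1)$ for each $i\in[l]$.
For $i\in[l]$ and $j\in[k]$, introduce a new free $n$-ary symbol $C_{\theta,i,j}$ of weight $w_i$.

\emph{The deterministic part.}
Given a free world on $D$, we decide the $L$-atoms with support $S\subseteq D$ by recursion on $n=|S|\le r$.
The decisions on smaller sets give a boundary $\eta$ on $S$.
If $Q_S(\eta)=0$, make all $L$-atoms with support $S$ false.
Otherwise $\eta$ is isomorphic to exactly one representative $\theta$, and
\[
E=\{e:[n]\to S \text{ bijective}\mid e\theta=\eta\}
\]
has $m$ elements.
Hold the lottery among the candidates $(i,e)\in[l]\times E$, where $(i,e)$ tosses heads in round $j$ if $C_{\theta,i,j}(e(1),\dots,e(n))$ is true.
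Let the $L$-world on $S$ be
\[
\begin{cases}
e\gamma_i & \text{if $(i,e)$ wins,}\\
e\gamma_0 \text{ for any } e\in E & \text{if nobody wins.}
\end{cases}
\]
The second case is unambiguous: for $e,e'\in E$, the permutation $e^{-1}e'$ fixes $\theta$ and therefore $\gamma_0$.
In both cases the outcome extends $\eta$, so it respects the earlier decisions.

This defines a choice of expansions $\Pi$.
The outcome on $S$ uses only free atoms with entries in $S$.
By induction on $|S|$, renaming these entries along a bijection $\rho$ replaces $\eta$ by $\rho\eta$, the set $E$ by $\rho E$ and a winner $(i,e)$ by $(i,\rho e)$, so it renames the outcome along $\rho$.
Thus $\Pi$ satisfies Proposition~\ref{prop:local}(ii), and the program is determinate.

\emph{The distribution.}
We show by induction on $t$ that the program and $Q_D$ give the same joint distribution to the $L$-atoms with supports $S_1,\dots,S_t$.
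There is nothing to prove for $t=0$.
Let $h$ be a history before $S=S_t$ of positive probability, with boundary $\eta$ on $S$.

In the program, $h$ depends only on free atoms with supports among $S_1,\dots,S_{t-1}$, whereas the tosses at $S$ are distinct free atoms with support $S$.
So given $h$, each $(i,e)$ wins with probability $p_i/m$, and nobody wins with probability $p_0$.
The outcome on $S$ is therefore distributed as $e\gamma_i$, where $e$ is uniform in $E$ and $i$ is drawn independently with probabilities $p_0,\dots,p_l$.
For every fixed $e\in E$, projectivity shows that $e\gamma_i$ has distribution $Q_S(\cdot\mid\eta)$.
Hence so does the outcome.
By Lemma~\ref{lem:history}, this is also the distribution of $\omega_S$ given $h$ under $Q_D$.
This completes the induction, and the case $t=N$ is the theorem.
\end{proof}

\begin{cor}[The classification]\label{cor:main}
For a family of distributions $Q$, the following are equivalent:
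\begin{enumerate}
\item[(a)] $Q$ is a reduct of a projective generalised PLP;
\item[(b)] $Q$ is a reduct of a projective family that satisfies SIP and is not essentially asymmetric;
\item[(c)] $Q$ is a reduct of a determinate generalised PLP.
\end{enumerate}
\end{cor}

\begin{proof}
Theorem~\ref{thm:sip} and Proposition~\ref{prop:sym} give (a)$\Rightarrow$(b).
Theorem~\ref{thm:rep} gives (b)$\Rightarrow$(c), since taking reducts is transitive.
Proposition~\ref{prop:local} gives (c)$\Rightarrow$(a).
\end{proof}

\begin{exam}\label{ex:graph}
Consider a loop-free random directed graph in which, independently, each pair of nodes has no edge with probability $p_0\in(0,1)$ and otherwise has one edge of uniformly random direction.
On $[2]$, let $\gamma_0$ be edgeless, let $\gamma_1$ have the edge $1\to2$, and let $\gamma_2$ have the edge $2\to1$.
For distinct $x$ and $y$, round $j$ consists of the four tosses
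\[
C_{1,j}(x,y),\quad C_{2,j}(y,x),\quad C_{1,j}(y,x),\quad C_{2,j}(x,y).
\]
A win by one of the first two gives $x\to y$, and a win by one of the last two gives $y\to x$.
All free symbols have the same weight $w$, and $k$ and $w$ are chosen so that $(1-4w(1-w)^3)^k=p_0$.
\end{exam}

\section{Discussion and conclusion}

The proof separates the roles of the two conditions in the classification.
SIP is used once, to replace a history by a boundary.
The absence of essential asymmetry supplies an outcome that needs no winner, and the positive probability of that outcome is the inequality $q<1$ that lets the lottery end after finitely many rounds.
The categorical argument, the semantic versions of traces and mentioning, and the representation theorem used in \cite{Weitkaemper24} are no longer needed, and the constructed program has only one kind of auxiliary predicate.

Some growth in the free part, such as that caused by our rounds, is unavoidable.
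Suppose that the family of Example~\ref{ex:graph} is a reduct of a projective program with $2M$ free ground atoms on $[2]$.
Swapping the two elements divides these atoms into $M$ pairs, and a pair of weight $w$ agrees with probability $w^2+(1-w)^2\ge1/2$.
If all pairs agree, Proposition~\ref{prop:local} makes the graph invariant under the swap, so it has no edge.
Hence $p_0\ge2^{-M}$.

The same bound excludes $p_0=0$, the random tournament discussed in \cite{Weitkaemper24}.
This family also explains why Corollary~\ref{cor:main}(a), like the original theorem, requires the whole program to be projective.
An unrestricted choice of expansions may fix a linear order on each domain and orient each pair $a<b$ by a fair coin $C(a,b)$.
The reduct to the edge relation is then the random tournament, which is projective but is not a reduct of any determinate program.

\end{document}
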